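\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathbbol,enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\Pre}{\mathit{Pre}}

\title{Complete criteria for causal identification in difference graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A difference graph records which direct effects differ between two populations. Existing criteria for identifying causal effects from such a graph are limited to null effects and covariate adjustment. This paper allows any method, including methods that combine the two populations. When the populations share a causal ordering, it gives a necessary and sufficient condition for identifying joint total effects and total causal changes. It then characterizes identifiability outside a null set of models, which requires much less: one changed edge into the exposure is enough. Without a shared ordering, the known criterion is shown to be unsound. When all baselines may shift, a complete criterion for generic identifiability is given. Only cycles of length two can obstruct it, and a single such cycle already makes the decision problem coNP-complete. Related results are proved for direct effects in linear models.
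\end{abstract}

\section{Introduction}
Epidemiologists who compare two populations can sometimes say which causal relations differ between them without being able to describe either population in full. A difference graph encodes this knowledge, and several algorithms estimate it directly from data \citep{Wang,Chen,Malik,Bystrova}.

\citet{Assaad} initiated the identification of causal effects from a difference graph. The main theorem of that work assumes no hidden confounding and a topological ordering shared by the two populations. It states that the total effect of $X$ on $Y$ is trivially null, or is given by a back-door set common to all compatible causal graphs, in exactly two cases: $Y$ is an ancestor of $X$ in the difference graph; or $X$ is an ancestor of $Y$ and every vertex is an ancestor or a descendant of $X$. These conditions are demanding, since one isolated vertex violates the second. Moreover, adjustment treats each population separately, whereas a missing edge asserts an equality \emph{between} the populations.

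The present paper determines what these equalities add. Under a shared ordering, Theorem~\ref{th:order} shows that the conditions above are necessary for every method that must succeed on all models, even if only the causal change is wanted, and it extends them to sets of exposures and outcomes. It also gives the exact condition for succeeding on almost all models, which holds whenever each exposure has a parent in the difference graph. Without a shared ordering, a three-variable example refutes Theorems~2 and~4 of \citet{Assaad}. Theorem~\ref{th:free} then provides a complete criterion for generic identifiability and settles its complexity. Theorems~\ref{th:lin} and~\ref{th:linfree} treat direct effects.

Section~\ref{sec:def} sets up the framework and two tools. Section~\ref{sec:total} is devoted to total effects and Section~\ref{sec:direct} to direct effects. Section~\ref{sec:rw} discusses earlier work, and Section~\ref{sec:end} concludes. Variables are written in uppercase, values in lowercase, and sets in blackboard bold.

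\section{Difference graphs, rival models, and identifiability}
\label{sec:def}
Two acyclic structural causal models \citep{Pearl} on the same variables $\V$ describe the populations $k=1,2$. The three assumptions below are those of \citet{Assaad}. The first two hold throughout.

\begin{assumption}\label{as:hidden}
In each model the exogenous variables are independent.
\end{assumption}
\begin{assumption}\label{as:pos}
Both observational distributions $\Pr^1$ and $\Pr^2$ are positive.
\end{assumption}
\begin{assumption}\label{as:order}
Some ordering of $\V$ is topological for both causal graphs.
\end{assumption}

In the \emph{nonparametric setting}, each variable takes a fixed finite number of values, at least two. A model is identified with its kernels $p_V=\Pr(v\mid \Do(\mathbb{v}\setminus v))$, because an intervention on $\X$ yields the distribution $\prod_{V\notin\X}p_V$. Its causal directed acyclic graph (DAG) contains $U\to V$ iff $p_V$ depends on $u$. In the \emph{linear setting}, $V=\sum_U\alpha_{u,v}U+\varepsilon_V$, where $\varepsilon_V$ is a centered Gaussian of variance $\omega_V>0$.

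\begin{definition}[Difference graph]
The difference graph $\D$ of a pair of models contains $U\to V$ iff $p^1_V-p^2_V$ depends on $u$ (nonparametric setting), or iff $\alpha^1_{u,v}\neq\alpha^2_{u,v}$ (linear setting).
\end{definition}

Thus $U\to V$ means that some controlled direct effect of $U$ on $V$ differs between the populations. \citet{Assaad} leaves the nonparametric contrast unspecified. Here it is the risk difference, the analogue of a path coefficient.

Parents, ancestors and descendants are denoted $Pa$, $An$ and $De$, and the last two include the vertex itself. Two vertices are \emph{incomparable} if neither is an ancestor of the other in $\D$. A \emph{2-cycle} consists of two edges $U\rightleftarrows V$. For an ordering $\tau$, $\Pre(V,\tau)$ is the set of vertices strictly before $V$. An edge $U\to V$ is \emph{forward} if $U\in\Pre(V,\tau)$ and \emph{backward} otherwise. The \emph{total effect} is the table $\Pr^k(\mathbb{y}\mid \Do(\mathbb{x}))$, and the \emph{total causal change} is the difference between the two tables.

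\begin{definition}[Identifiability]
A \emph{rival} of a pair of models is any pair with the same difference graph and the same distributions $\Pr^1,\Pr^2$. When Assumption~\ref{as:order} is made, it also applies to rivals. A quantity $Q$ is \emph{identified at} a pair if all its rivals give $Q$ the same value. It is \emph{identifiable in $\D$} if it is identified at every pair with difference graph $\D$.
\end{definition}

To speak of almost all pairs, one must say which baselines may differ between the populations, since $\D$ does not record this. Fix a set $\I$ of \emph{unshifted} vertices. In the nonparametric setting, $V\in\I$ means $p_V^1=p_V^2$, so $V$ has no parent in $\D$. In the linear setting it means $\omega^1_V=\omega^2_V$. The choice $\I=\emptyset$ imposes nothing beyond $\D$.

Two DAGs $(\G^1,\G^2)$ are \emph{compatible} with $\D$ if their edge sets satisfy
\[
\G^1\mathbin{\triangle}\G^2\subseteq\D\subseteq\G^1\cup\G^2
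\]
and, under Assumption~\ref{as:order}, $\G^1\cup\G^2$ is acyclic. Let $\Theta=\Theta(\G^1,\G^2)$ be the set of pairs whose causal DAGs and difference graph are contained in $\G^1$, $\G^2$ and $\D$, and in which $\I$ is unshifted. This is an open convex subset of an affine space, so it carries a Lebesgue measure.

\begin{definition}[Generic identifiability]
$Q$ is \emph{generically identifiable in $\D$} if, for all compatible $(\G^1,\G^2)$, it is identified at almost every pair in $\Theta(\G^1,\G^2)$.
\end{definition}

Every compatible pair of DAGs is covered, however sparse. Rivals may have other DAGs and need not be generic or faithful. They need not respect $\I$ either, so the analyst does not have to know $\I$.

\begin{problem}
For which $\D$ is a total effect identifiable, or generically identifiable, by any method?
\end{problem}
\begin{problem}
For which $\D$ is a linear direct effect generically identifiable by any method?
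\end{problem}

Two tools serve both problems. The first is a supply of simple models. Partition the values of each variable into nonempty classes. Any model for the class labels \emph{lifts} to the original variables, by drawing each value uniformly within its class. Lifting preserves causal graphs, difference graphs, and equalities and inequalities between conditional or interventional distributions. Examples may therefore be built with few values.

A nonparametric \emph{test model} on a DAG $\G$ is the lift of a $\{-1,1\}$-valued model with
\[
2p_V=1+v\Big(m_V+\sum_{U\in Pa(V,\G)}b_{u,v}\,u\Big),\qquad |m_V|+\sum_U|b_{u,v}|<1 .
\]
A linear test model is any linear model on $\G$. By default, coefficients and intercepts are zero and variances are one. A test model on $\G^k$ with default intercepts or variances on $\I$ extends to a member of $\Theta$: give the other population the same coefficients on edges outside $\D$, and default values elsewhere. In particular, each edge of $\D$ appears in the difference graph of some member of $\Theta$, hence of almost every member.

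The second tool is reordering. Let $\sigma=(\sigma_1,\sigma_2)$ be two orderings, equal under Assumption~\ref{as:order}. For $\theta\in\Theta$, let $\theta^\sigma$ be the pair in which the mechanism of $V$ in population $k$ is its conditional law given $\Pre(V,\sigma_k)$. Let $\D^\sigma$ be the union over $\theta\in\Theta$ of the difference graphs of $\theta^\sigma$. Call $\sigma$ \emph{admissible} if $\D^\sigma=\D$.

\begin{lemma}\label{le:rivals}
For almost every $\theta\in\Theta$, the rivals of $\theta$ are the pairs $\theta^\sigma$ with $\sigma$ admissible. An effect $Q$ is generically identifiable iff $Q(\theta^\sigma)=Q(\theta)$ for all compatible DAGs, all admissible $\sigma$ and \emph{all} $\theta\in\Theta$.
\end{lemma}
\begin{proof}
Each $\theta^\sigma$ has the same distributions as $\theta$, and a rival with topological orderings $\sigma$ equals $\theta^\sigma$. The absence of a given edge from the difference graph of $\theta^\sigma$ is a system of rational equations in $\theta$. So is the equality $Q(\theta^\sigma)=Q(\theta)$. Each of these finitely many systems holds either on all of $\Theta$ or on a null set.
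\end{proof}

An \emph{inversion} from $U$ to $W$ is a directed path from $U$ to $W$ in some $\G^k$ such that, in $\sigma_k$, $W$ precedes $U$ and all interior vertices follow $U$. A backward edge is the simplest case. The next lemma extends a two-variable observation of \citet{Ghassami}.

\begin{lemma}\label{le:inv}
Consider an inversion from $U$ to $W$. If $U\notin\I$, or $W\notin\I$, or one of its edges lies in $\D$, then $W\to U\in\D^\sigma$.
\end{lemma}
\begin{proof}
Take a test model on $\G^k$ whose nonzero coefficients are those of the path, and let $a$ be their product. The law of $U$ given its predecessors depends only on $W$. The slope of $E[U\mid W]$ is
\[
\frac{a(1-m_U^2)}{1-(m_W+am_U)^2}\quad\text{(binary case, $0<|a|<1$)},\qquad
\frac{a\,\omega_U}{a^2\omega_U+\omega_W+c}\quad\text{(linear case)},
\]
where $c\ge0$ comes from the interior noises. This slope is nonconstant in the intercept or variance of either endpoint, and in each coefficient of the path. By hypothesis, one of these parameters can vary while the other population stays fixed. So the slope cannot always agree with its counterpart in the other population.
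\end{proof}

\section{Complete identification of total effects in a nonparametric setting}
\label{sec:total}
The case of a shared ordering comes first, and Assumption~\ref{as:order} is removed afterwards. For disjoint nonempty sets $\X$ and $\Y$, put $\X^*=\{X\in\X:\Y\not\subseteq An(X,\D)\}$.

\begin{theorem}\label{th:order}
Let $\D$ be acyclic, and make Assumptions~\ref{as:hidden}, \ref{as:pos} and~\ref{as:order}.
\begin{enumerate}[label=(\alph*)]
\item Suppose each variable takes at least four values. Then $\Pr^k(\mathbb{y}\mid\Do(\mathbb{x}))$ is identifiable in $\D$ iff the total causal change is identifiable in $\D$, iff
\begin{itemize}
\item[\textbf{E}] every vertex incomparable with a member of $\X^*$ belongs to $\X$.
\end{itemize}
Under Condition~\textbf{E}, for any numbers of values and any topological ordering $\tau$ of $\D$,
\begin{equation}\label{eq:formula}
{\Pr}^k(\mathbb{y}\mid\Do(\mathbb{x}))=\sum_{\mathbb{v}\setminus(\mathbb{y}\cup\mathbb{x}^*)}\frac{{\Pr}^k(\mathbb{v})}{\prod_{X\in\X^*}{\Pr}^k(x\mid\Pre(X,\tau))}.
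\end{equation}
\item For any numbers of values, $\Pr^k(\mathbb{y}\mid\Do(\mathbb{x}))$ is generically identifiable in $\D$ iff $\I\cap\X=\emptyset$ or $\I\subseteq\X$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas~\ref{le:suff} and~\ref{le:nec}, and part (b) is Lemma~\ref{le:generic}.
\end{proof}

For a single exposure and outcome, Condition~\textbf{E} is the condition of \citet[Theorem~1]{Assaad}. Part (a) thus makes that theorem complete among all methods. Part (b) shows that, for an exposure with a parent in $\D$, the obstructions form a null set whatever $\I$ is. For example, take $W_1\to X\to Y\leftarrow W_2$, which is Figure~1(m) of that paper. The effect of $X$ on $Y$ has no common back-door, yet it is generically identifiable.

\begin{lemma}\label{le:suff}
Condition~\textbf{E} implies \eqref{eq:formula}.
\end{lemma}
\begin{proof}
First let $\tau$ be a true shared ordering, which is topological for $\D$. The members of $\X\setminus\X^*$ follow all of $\Y$, so intervening on them is irrelevant. Then \eqref{eq:formula} is the truncated factorization.

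It remains to see that the denominator does not depend on $\tau$. Let $X\in\X^*$ and $Y\in\Y\setminus An(X,\D)$. By \textbf{E}, $X$ is an ancestor of $Y$, hence of every member of $\X\setminus\X^*$. So every vertex incomparable with $X$ lies in $\X^*$. Any two topological orderings of $\D$ are linked by exchanges of consecutive incomparable vertices. Each exchange involves two members of $\X^*$ or none, and preserves the denominator by the chain rule.
\end{proof}

For necessity, an edge must be reversed while both distributions, and every edge and non-edge of $\D$, are preserved. The construction realizes $\D$ on two values of each variable and transmits the ambiguous effect through the other two.

\begin{lemma}\label{le:nec}
If each variable takes at least four values and \textbf{E} fails, then neither the total effects nor the total causal change are identifiable.
\end{lemma}
\begin{proof}
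Take incomparable $X\in\X^*$ and $W\notin\X$, and take $Y\in\Y\setminus An(X,\D)$. If $Y$ is incomparable with $X$, replace $W$ by $Y$. Otherwise $Y$ is a descendant of $X$, so it is an ancestor of neither $X$ nor $W$.

By lifting, assume exactly four values. On them define
\[
f=(1,-1,0,0),\qquad g=(0,0,1,-1),\qquad h=f+g,
\]
so that $fg=0$ and $h^2=1$. Put $t=1/(6|\V|)$, $s_1=1$, $s_2=-1$, and
\[
F_V=\sum_{U\in Pa(V,\D)}f(u),\qquad \mu=\tfrac12+tF_X,\qquad \rho^k=1+t\,g(w)\big(h(x)/\mu-s_k\big).
\]
Start from the kernels $4p^k_X=1+s_k\mu h(x)$ and $4p^k_V=1+s_ktf(v)F_V$ for $V\ne X$. Their difference graph is $\D$. If $Y\neq W$, add $t\,g(y)g(w)$ to $4p_Y^k$ in both populations.

Define a pair $\theta_A$ by multiplying $p_W^k$ by $\rho^k$, and a pair $\theta_B$ by multiplying $p_X^k$ by $\rho^k$ instead. The modified kernels are
\begin{align*}
\theta_A:\quad 4p_W^k&=1+s_ktf(w)F_W+t\,g(w)h(x)/\mu-s_kt\,g(w),\\
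\theta_B:\quad 4p_X^k&=1+s_k\mu h(x)+t\,g(w)h(x)(1/\mu-\mu).
\end{align*}
All kernels are positive and sum to one. Only the terms containing $s_k$ differ between the populations, so both pairs have difference graph $\D$. They have the same distributions because the products of their kernels coincide. Apart from $\D$ and $W\to Y$, the pair $\theta_A$ uses edges from $\{X\}\cup Pa(X,\D)$ to $W$, and $\theta_B$ uses $W\to X$. By the choice of $W$ and $Y$ no cycle arises, so both satisfy Assumption~\ref{as:order}.

Under $\Do(\mathbb{x})$, the mean of $g(Y)$ is zero in $\theta_B$. In $\theta_A$ it is $c\,(a_kh(x)-s_k)$, where $c=t/2$ if $Y=W$ and $c=t^2/4$ otherwise. Here $a_k$ is the interventional mean of $1/\mu$, which does not depend on the value assigned to $X$. Averaging over the four values of $X$ gives $-cs_k$. Hence $\theta_A$ and $\theta_B$ disagree on both total effects and on their difference.
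\end{proof}

\begin{lemma}\label{le:generic}
Under Assumption~\ref{as:order}, $\Pr^k(\mathbb{y}\mid\Do(\mathbb{x}))$ is generically identifiable iff $\I\cap\X=\emptyset$ or $\I\subseteq\X$.
\end{lemma}
\begin{proof}
Let $\sigma$ be admissible. For an inversion from $U$ to $W$, acyclicity of $\G^1\cup\G^2$ gives $W\to U\notin\D$. So $U,W\in\I$ by Lemma~\ref{le:inv}.

Let $V\notin\I$. No parent of $V$ in $\G^k$ follows it, since that edge would be an inversion. No descendant precedes it, since a directed path from $V$, stopped at its first vertex preceding $V$, would be an inversion. By the local Markov property, $p_V^k$ is the same in $\theta$ and $\theta^\sigma$. Dividing $\Pr^k$ by these kernels shows that $\prod_{V\in\I}p_V^k$ is also the same. If $\X$ contains all of $\I$ or none of it, then $\prod_{V\notin\X}p_V^k$ is therefore unchanged.

Conversely, let $X\in\I\cap\X$ and $W\in\I\setminus\X$. Neither has a parent in $\D$. Let $\G^1=\G^2$ consist of $\D$, the edge $X\to W$ and, if $W\notin\Y$, an edge from $W$ to a member of $\Y$. Take a topological ordering beginning with $X,W$, and obtain $\sigma$ by exchanging them. The law of $(X,W)$ is the same in both populations and no other kernel changes, so $\sigma$ is admissible. In a test model supported on the path from $X$ through $W$ to $\Y$, the effect depends on $x$ in $\theta$ but not in $\theta^\sigma$. Lemma~\ref{le:rivals} concludes.
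\end{proof}

When $\I=\emptyset$, at most $|\V|^2$ comparisons recover both models. Start with $\Sb=\V$. Find $V\in\Sb$ such that $\Pr^1(v\mid\Sb\setminus V)-\Pr^2(v\mid\Sb\setminus V)$ depends only on $V$ and $Pa(V,\D)$. Record these conditionals as $p^1_V,p^2_V$, remove $V$, and repeat. Indeed, while $\Sb$ is ancestral in $\G^1\cup\G^2$, its sinks pass this test, and its other vertices generically fail by Lemma~\ref{le:inv}.

\medskip
Now drop Assumption~\ref{as:order}. Conditions B.1 and D.1 in Theorems~2 and~4 of \citet{Assaad} declare the effect of $X$ on $Y$ null when $Y\in An(X,\D)$ and $X\notin An(Y,\D)$. Consider, however,
\[
\G^1:\ X\to Y\to W,\qquad \G^2:\ W\to X\to Y,
\]
with the same mechanism for $Y$. On any scale of direct effects, $\D$ is $Y\to W\to X$. Those conditions hold, yet $X$ affects $Y$ in both populations. The reason is that a directed path of $\D$ can combine edges from different populations. A different criterion is needed.

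\begin{definition}[Adjustment criterion, \citealp{Shpitser}]
A set $\Z\subseteq\V\setminus\{X,Y\}$ satisfies the adjustment criterion in $\G$ if (i) it contains no descendant of a vertex other than $X$ on a directed path from $X$ to $Y$, and (ii) it blocks all paths between $X$ and $Y$ that are not directed from $X$ to $Y$.
\end{definition}

In that case $\Pr(y\mid\Do(x))=\sum_{\mathbb{z}}\Pr(y\mid x,\mathbb{z})\Pr(\mathbb{z})$ in every model on $\G$ \citep{Shpitser}. Call $\Z\subseteq\V\setminus\{X\}$ \emph{valid} in $\G$ if it satisfies this criterion, or if $Y\in\Z\setminus De(X,\G)$. Call a vertex $V$ \emph{intact} if, for both $k$, $\Pre(V,\sigma_k)$ contains $Pa(V,\G^k)$ and is disjoint from $De(V,\G^k)$. A \emph{tournament} is a directed graph with exactly one edge between any two vertices.

\begin{theorem}\label{th:free}
Let $\D$ be any directed graph without self-loops. Make Assumptions~\ref{as:hidden} and~\ref{as:pos} only, and let $\I=\emptyset$.
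\begin{enumerate}[label=(\alph*)]
\item If $\D$ is a tournament, all total effects are identifiable. The converse holds when each variable takes at least four values.
\item If $\D$ has no 2-cycle, all kernels, and hence all total effects and total causal changes, are generically identifiable. The same holds for any $\D$ once it is known, for each 2-cycle, which population carries which edge.
\item $\Pr^1(y\mid\Do(x))$ is generically identifiable iff $\Pre(X,\sigma_1)$ is valid in $\G^1$ for all compatible $(\G^1,\G^2)$ and all $\sigma$ such that:
\begin{itemize}[leftmargin=3em]
\item[\textbf{F.1}] every edge of $\D$ is forward in $\sigma_1$ or in $\sigma_2$; and
\item[\textbf{F.2}] if $V$ is not intact then, for both $k$, every $U\in\Pre(V,\sigma_k)\setminus Pa(V,\D)$ is d-separated from $V$ in $\G^k$ by $\Pre(V,\sigma_k)\setminus\{U\}$.
\end{itemize}
\item Deciding whether $\Pr^1(y\mid\Do(x))$ is generically identifiable is coNP-complete, even if $\D$ has exactly one 2-cycle. Deciding whether it is identifiable, or identifiable trivially or by a common back-door, is coNP-hard.
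\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{le:tournament}, and part (b) follows from Lemmas~\ref{le:rivals} and~\ref{le:flip}.

For (c), Lemma~\ref{le:adm} shows that \textbf{F.1} and \textbf{F.2} characterize admissibility. Put $\Z=\Pre(X,\sigma_1)$. The effect in $\theta^\sigma$ is $\Pr^1(y)$ if $Y\in\Z$, and the adjustment formula for $\Z$ otherwise. If $\Z$ is valid, this is the effect in $\theta$. If not, the two differ in a test model: use a directed path from $X$ to $Y$ when $Y\in\Z$, and Lemma~\ref{le:test} otherwise. Now apply Lemma~\ref{le:rivals}.

For (d), a violation $(\G^1,\G^2,\sigma)$ of (c) can be checked in polynomial time, since d-separation and the adjustment criterion can \citep{Zander}. Lemma~\ref{le:hard} gives hardness for all three notions, because each is implied by a trivially null effect and implies generic identifiability.
\end{proof}

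Long cycles are therefore no obstacle in themselves. In the directed triangle, for instance, every effect is identifiable with no exceptional set.

\begin{lemma}\label{le:tournament}
If $\D$ is a tournament, all kernels are identifiable. Otherwise, with at least four values per variable, some total effect is not identifiable.
\end{lemma}
\begin{proof}
Let $\D$ be a tournament. An edge of $\G^k$ outside $\D$ would lie in both DAGs while its reverse lies in one of them, which is impossible. So it suffices to show that two models with the same distribution, and with causal DAGs $\G,\mathcal{H}\subseteq\D$, coincide.

Let $V$ be a sink of $\mathcal{H}$. Suppose $V$ has children in $\G$, and let $C$ be the last of them in a topological ordering of $\G$. Write $p$ for the kernels on $\G$. Since $p_C$ depends on $v$ and sums to one over $c$, $\log p_C$ has a nonzero mixed second difference in $(v,c)$. No other kernel on $\G$ involves both variables, so the same holds for $\log\Pr$. On $\mathcal{H}$ only the kernel of $V$ involves $v$, so $C\to V\in\mathcal{H}$. This gives a 2-cycle in $\D$, a contradiction. Hence $V$ is a sink of both graphs, with kernel $\Pr(v\mid\mathbb{v}\setminus v)$ in both models. Remove it and use induction.

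Otherwise, some vertices $X,W$ are nonadjacent or form a 2-cycle. Order the blocks consisting of $\{X,W\}$ and the remaining singletons. Assign each edge of $\D$ between blocks to population 1 if it is forward, and to population 2 otherwise. With $f,g,t$ as in Lemma~\ref{le:nec}, put $4p_V^k=1+tf(v)\sum f(u)$, summing over the edges $U\to V$ assigned to $k$.

Multiply $p_W^1$ by $1+t\,g(x)g(w)$. Multiply $p^2_W$ by the same factor if $X,W$ are nonadjacent, and $p_X^2$ if they form a 2-cycle. Since $fg=0$, this just adds $t\,g(x)g(w)/4$ to the kernel, so the difference graph is $\D$. Moving the factor to the other endpoint in each population gives a rival. In population 1, the mean of $g(W)$ under $\Do(x)$ is $t\,g(x)/2$ in the first pair and zero in the rival.
\end{proof}

\begin{lemma}\label{le:flip}
Let $\I=\emptyset$ and let $\sigma$ be admissible. If $U\to V\in\G^k$ is backward in $\sigma_k$, then $U\rightleftarrows V$ is a 2-cycle of $\D$, and $V\to U$ belongs to $\G^{3-k}$ and is backward in $\sigma_{3-k}$. Consequently, $\theta^\sigma=\theta$ unless $\sigma$ exchanges the edges of some 2-cycle between the populations.
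\end{lemma}
\begin{proof}
Lemma~\ref{le:inv} gives $V\to U\in\D$. By acyclicity this edge is not in $\G^k$, so it is in $\G^{3-k}$. Then $U\to V\notin\G^{3-k}$, so $U\to V\in\D=\D^\sigma$. An edge of $\D^\sigma$ is forward in at least one ordering, which here must be $\sigma_{3-k}$. Finally, if no edge is backward, each $\sigma_k$ is topological for $\G^k$, and $\theta^\sigma=\theta$.
\end{proof}

Not every model on $\G^1$ extends to a member of $\Theta$, because $\D$ can forbid interactions between parents. The classical completeness theorems \citep{Meek,Shpitser} must therefore be established within test models. The proof adapts their reduction to a tree-shaped subgraph.

\begin{lemma}\label{le:test}
Let $\G$ be a DAG and $X,Y\notin\Z$. If $X$ and $Y$ are d-connected given $\Z$, they are dependent given $\Z$ in some test model on $\G$. If $\Z$ violates the adjustment criterion, the adjustment formula fails in some test model on $\G$.
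\end{lemma}
\begin{proof}
Take an active path with the fewest colliders. For each collider $C$ choose a \emph{tail}: a directed path from $C$, possibly of length zero, whose only vertex in $\Z$ is its last.

Suppose the tail of $C$ returns to the path, first at $C'$. Replacing the segment between $C$ and $C'$ by this piece of tail gives an active path on which $C$ is not a collider. If $C'$ newly becomes a collider, the old segment left $C'$ by an outgoing edge, and by acyclicity it had a collider in its interior. In either case the number of colliders drops, a contradiction. If two tails meet, following them to a first meeting point replaces at least two colliders by one, again a contradiction. So the path and its tails form a tree.

Give the edges of this tree the coefficient $b=1/3$. For fixed $\mathbb{z}$, the $2\times2$ matrix $[\Pr(x,y,\mathbb{z})]_{x,y}$ is a positive multiple of a product of matrices indexed by $u,u'\in\{-1,1\}$:
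\begin{itemize}
\item An edge between non-colliders contributes $[1+buu']$, with determinant $4b$.
\item A collider whose tail has length $l$ contributes $[1\pm b^{l+1}(u+u')]$, with determinant $-4b^{2l+2}$.
\end{itemize}
Thus $\Pr(Y=1\mid X=1,\mathbb{z})-\Pr(Y=1\mid X=-1,\mathbb{z})$ is nonzero, with a sign that does not depend on $\mathbb{z}$. This proves the first claim.

Suppose clause (i) of the adjustment criterion holds and (ii) fails. Repeat the argument among active paths that are not directed from $X$ to $Y$. The rerouted paths remain in this class by (i), since they pass through $C$, which has a descendant in $\Z$. In the resulting model $X$ has no effect on $Y$, while the adjusted contrast averages nonzero terms of one sign.

Suppose (i) fails for a directed path from $X$ to $Y$. If the path meets $\Z$, give only its edges the coefficient $b$. Then the effect depends on $x$ and the adjustment formula does not. Otherwise, also include a tail that leaves the path at some $C\ne X$, does not return, and ends at $Z\in\Z$. Let $a,c\in(0,1)$ be the correlations of $C$ with $X$ and with $Z$. Then
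\[
\sum_z E[C\mid x,z]\Pr(z)=\frac12\sum_{z=\pm1}\frac{ax+cz}{1+acxz}=ax\,\frac{1-c^2}{1-a^2c^2}\neq ax=E[C\mid\Do(x)].
\]
Passing from $C$ to $Y$ multiplies both sides by the same power of $b$.
\end{proof}

\begin{lemma}\label{le:adm}
If $\I=\emptyset$, then $\sigma$ is admissible iff \textbf{F.1} and \textbf{F.2} hold.
\end{lemma}
\begin{proof}
Assume both conditions. Intact vertices keep their kernels, and the new kernels of the other vertices depend only on their parents in $\D$. So $\D^\sigma\subseteq\D$. Now let $U\to V\in\D$, and say it lies in $\G^1$. If it is forward in $\sigma_1$, the test model on this single edge puts it in $\D^\sigma$. Otherwise Lemma~\ref{le:inv} gives $V\to U\in\D^\sigma\subseteq\D$. That edge lies in $\G^2$ and is backward in $\sigma_2$ by \textbf{F.1}. A second use of Lemma~\ref{le:inv} gives $U\to V\in\D^\sigma$.

Conversely, let $\sigma$ be admissible. Condition \textbf{F.1} is immediate. Let $V$ be a vertex that is not intact. By Lemma~\ref{le:flip}, a parent following $V$ in one population is a child preceding $V$ in the other. So we may assume that a descendant of $V$ in $\G^1$ precedes it in $\sigma_1$.

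Take $U\in\Pre(V,\sigma_1)\setminus Pa(V,\D)$ and put $\Sb=\Pre(V,\sigma_1)\setminus\{U\}$. Suppose that $U$ and $V$ are d-connected given $\Sb$ in $\G^1$. Add a new vertex $T$ with the single edge $T\to V$. Then $T$ and $U$ are d-connected given $\Sb$. Indeed, if $V$ has a descendant in $\Sb$, the active path extends to $T$. If not, $U$ is a descendant of $V$, and a directed path from $T$ to $U$ avoids $\Sb$.

By Lemma~\ref{le:test}, $T$ and $U$ are dependent given $\Sb$ in some test model. Conditioning on $T$ only sets the intercept $m$ of $V$. We thus obtain a family $\Pr_m$ of test models on $\G^1$, and a value $\mathbb{s}$, for which $\Pr_m(u\mid\mathbb{s})$ varies with $m$.

Both $\Pr_m(V=1,u,\mathbb{s})$ and $\Pr_m(V=-1,u,\mathbb{s})$ are affine in $m$, the first strictly increasing and the second strictly decreasing. So $R_u(m)=\Pr_m(V=1\mid u,\mathbb{s})$ is a nonconstant ratio of affine functions. It is therefore in lowest terms, with denominator $L_u(m)=\Pr_m(u,\mathbb{s})$. Since $U\to V\notin\D^\sigma$, the contrast $R_1-R_{-1}$ equals a contrast in population 2, which does not depend on $m$. Rational functions that differ by a constant have proportional reduced denominators. Hence $L_1/L_{-1}$ is constant, and so is $\Pr_m(u\mid\mathbb{s})$, a contradiction.

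This proves \textbf{F.2} for $k=1$. On all of $\Theta$, the new kernel of $V$ in population 1 thus depends only on $V$ and $Pa(V,\D)$. As $\D^\sigma=\D$, the same is true in population 2. Lemma~\ref{le:test} then gives the separations for $k=2$.
\end{proof}

The criterion in Theorem~\ref{th:free}(c) ranges over exponentially many graphs and orderings. The last lemma shows that no polynomial-time criterion exists unless $\mathrm{P}=\mathrm{NP}$.

\begin{lemma}\label{le:hard}
From a formula in conjunctive normal form one can construct in polynomial time a graph $\D$ with exactly one 2-cycle, and vertices $X,Y$, with the following properties. If the formula is satisfiable, $\Pr^1(y\mid\Do(x))$ is not generically identifiable. If it is not, no compatible DAG has a directed path from $X$ to $Y$.
\end{lemma}
\begin{proof}
\emph{Construction.} As in \citet{Tovey}, replace the occurrences of each variable by fresh variables $z_1,\dots,z_q$, and add the clauses $\neg z_i\vee z_{i+1}$, with indices modulo $q$. Each literal now occurs at most once in the old clauses and once in the new ones.

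Number \emph{stages} $1,\dots,J$: first the old clauses, then the variables, then the new clauses. Create vertices $A_\lambda,B_\lambda$ for each literal $\lambda$. Each stage offers ordered pairs of vertices, called \emph{options}:
\begin{itemize}
\item an old clause offers $(B_\lambda,N)$ for each of its literals $\lambda$;
\item a variable $z$ offers $(A_z,B_z)$ and $(A_{\neg z},B_{\neg z})$;
\item a new clause offers $(N,A_\lambda)$ for each of its literals $\lambda$.
\end{itemize}
Here $N$ is a fresh vertex each time. The formula is satisfiable iff one can choose pairwise disjoint options, one per stage: a variable chooses its false literal, and a clause chooses a true one.

Put $\ell(V)=2j-1$ if $V$ is the first entry of an option of stage $j$, and $r(V)=2j$ if it is the second entry. Each role occurs at most once for a vertex. If only one of the two numbers is defined, give the other the same value. Then $\ell\le r$. Add vertices $X,X'$ with $\ell=r=0$, and $Y$ with $\ell=r=2J+1$. The edges of $\D$ are:
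\begin{enumerate}[label=(\arabic*)]
\item $X\rightleftarrows X'$;
\item $U\to V$ for every option $(U,V)$;
\item $V\to U$ whenever $r(U)<\ell(V)$, unless $(U,V)$ is an option, or $\ell(V)=r(U)+1$ and this number is odd.
\end{enumerate}
The only 2-cycle is (1).

\emph{A satisfying assignment gives a rival.} Choose disjoint options $(U_j,V_j)$. Form the blocks
\[
(X,X',U_1),\ (V_1,U_2),\ \dots,\ (V_{J-1},U_J),\ (V_J,Y),
\]
followed by the remaining vertices as singletons. By the last exception in (3), the only edges of $\D$ inside a block are $X\rightleftarrows X'$. Let $\pi_1$ be this ordering. Let $\pi_2$ list the blocks in reverse, keeping their internal order except that $X'$ precedes $X$. Let $\G^k$ consist of the edges of $\D$ that are forward in $\pi_k$, together with $X'\to U_1$, all $V_j\to U_{j+1}$, and $V_J\to Y$. These DAGs are compatible with $\D$.

Obtain $\sigma_k$ from $\pi_k$ by exchanging the consecutive vertices $X$ and $X'$. Condition \textbf{F.1} holds, and all other vertices are intact. Outside $\{X,X'\}$, these two vertices have the same parents in $\D$, and those include all their parents in $\G^k$. Their joint law given the earlier vertices thus depends only on those common parents. Each new kernel therefore depends only on parents in $\D$, which gives \textbf{F.2} by Lemma~\ref{le:test}. However, $\Pre(X,\sigma_1)=\{X'\}$ is not valid, as $X'$ lies on a directed path from $X$ to $Y$ in $\G^1$. Part (c) of Theorem~\ref{th:free} applies.

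\emph{A directed path gives a satisfying assignment.} Let $(\G^1,\G^2)$ be compatible, with topological orderings $\pi_1,\pi_2$, and suppose $\G^1$ has a directed path from $X$ to $Y$. Consider the $\pi_1$-increasing sequences from $X$ to $Y$ in which each step is an edge of $\D$ or is $\pi_2$-increasing. The path is one of them. Take a shortest one, and call its steps outside $\D$ \emph{jumps}.

A jump increases in both orderings, so its reverse is not in $\D$ and its endpoints are nonadjacent. No two jumps are consecutive, since they could be merged. Give a vertex $V$ of the sequence the \emph{height} $\ell(V)$ if it is entered by a jump, and $r(V)$ otherwise. Then:
\begin{itemize}
\item A jump from $U$ to $V$ goes from height $r(U)$ to height $\ell(V)$. By (3), it either does not rise, or rises by one to an odd height.
\item An edge of type (1) or (3) does not rise.
\item An option of stage $j$ starts at height at least $2j-1$ and ends at height $2j$.
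\end{itemize}
The height goes from $0$ to $2J+1$ and rises by at most one per step. For each $j$, some step therefore goes from $2j-1$ to $2j$, and it must be an option of stage $j$. These options are disjoint because their vertices have distinct heights. So the formula is satisfiable. The case of $\G^2$ is symmetric.
\end{proof}

\section{Identification of direct effects in a linear setting}
\label{sec:direct}
Unless $Y$ is an ancestor of $X$, the common single-door criterion of \citet[Theorem~3]{Assaad} requires every vertex to be comparable with $Y$. Generically, far fewer vertices matter. Call two distinct vertices \emph{twins} if both lie in $\I$ and they have the same parents in $\D$. In an acyclic $\D$, twins are incomparable. Let $[V]$ consist of $V$ and its twins. The set $\I$ is arbitrary here, so the case where no noise variance changes is included.

\begin{theorem}\label{th:lin}
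Let $\D$ be acyclic. In the linear setting, under Assumptions~\ref{as:hidden}, \ref{as:pos} and~\ref{as:order}, $\alpha^k_{x,y}$ is generically identifiable in $\D$ iff:
\begin{itemize}[leftmargin=3em]
\item[\textbf{G.1}] $Y\in An(X,\D)$; or
\item[\textbf{G.2}] every twin of $Y$ belongs to $An(X,\D)\setminus\{X\}$.
\end{itemize}
\end{theorem}
\begin{proof}
Under \textbf{G.1} the coefficient is zero. Lemma~\ref{le:linsuff} treats \textbf{G.2}, and Lemma~\ref{le:linnec} proves necessity.
\end{proof}

For example, the graph with edges $W_1\to X$, $X\to W_2$ and $X\to Y$ has no common single-door. Nevertheless $\alpha_{x,y}$ is generically identifiable exactly when the noise variance of $Y$ or of $W_2$ may shift. The following lemma explains the role of twins. Here $\sigma$ denotes the common ordering.

\begin{lemma}\label{le:twins}
Let $\sigma$ be admissible. If a directed path of $\G^k$ ends at a vertex $W$ that precedes all its other vertices, then the path lies in $[W]$.
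\end{lemma}
\begin{proof}
By induction on the length, only the starting vertex $U$ needs attention. If an interior vertex precedes $U$, let $W'$ be the first one along the path. Induction gives $U\in[W']=[W]$.

Otherwise the path is an inversion. Since $W\to U\notin\D$, Lemma~\ref{le:inv} shows that $U,W\in\I$ and that the path has no edge in $\D$. So it lies in both DAGs.

Let $Z$ be a parent in $\D$ of $U$ or of $W$. It precedes $U$ and differs from $W$, so it is off the path. Put nonzero coefficients on the path in both populations, and on the edge from $Z$ in one population only. If that edge is $Z\to W$, the coefficient of $Z$ in the regression of $U$ on its predecessors is nonzero in that population only. Thus $Z\to U\in\D$. If the edge is $Z\to U$, then $Z$ and $W$ precede the rest of the path and are correlated in that population only. So they are adjacent in $\D^\sigma=\D$, and acyclicity of $\G^1\cup\G^2$ forces $Z\to W$.
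\end{proof}

\begin{lemma}\label{le:linsuff}
Under \textbf{G.2}, $\alpha^k_{x,y}$ is generically identifiable.
\end{lemma}
\begin{proof}
Fix a population and an admissible $\sigma$. Let $e_V$ be the residual of the regression of $V$ on its predecessors. Substitute structural equations into that of $V$, stopping at predecessors of $V$. By Lemma~\ref{le:twins}, this writes $V$ as a combination of its predecessors plus a term $\xi_V$ in the span of $\{\varepsilon_U:U\in[V]\}$. By triangularity, $e_V$ is the residual of $\xi_V$ on the earlier $\xi_U$. Noises from different classes are orthogonal, so $e_V$ lies in that same span.

If $Y$ precedes $X$, the coefficient is zero in $\theta^\sigma$. It is also zero in $\theta$, since an edge $X\to Y$ would make $X$ a twin of $Y$, contrary to \textbf{G.2}.

Suppose $X$ precedes $Y$. By \textbf{G.2}, all twins of $Y$ precede $X$. A parent following $Y$ would be a twin, so all parents of $Y$ precede it. The regression of $Y$ on its predecessors is thus $\sum_U\alpha_{u,y}U$ plus the projection of $\varepsilon_Y$. The earlier residuals $e_V$ form an orthogonal basis for this projection, and only those of twins of $Y$ contribute. These involve only variables preceding $X$. So the coefficient of $X$ remains $\alpha_{x,y}$.
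\end{proof}

\begin{lemma}\label{le:linnec}
If \textbf{G.1} and \textbf{G.2} fail, $\alpha^k_{x,y}$ is not generically identifiable.
\end{lemma}
\begin{proof}
Take a twin $W$ of $Y$ outside $An(X,\D)\setminus\{X\}$. Let $\G^1=\G^2$ consist of $\D$, the edge $W\to Y$ and, if $X\ne W$, the edge $X\to W$. The hypotheses make this graph acyclic. The other parents of $Y$ are parents of $W$, so some topological ordering places $Y$ just after $W$. Obtain $\sigma$ by exchanging them.

Let $\beta^k$ and $\gamma^k$ be the coefficient vectors of $W$ and $Y$ on the earlier variables, and put $c=\alpha_{w,y}$. In $\theta^\sigma$, the vector for $Y$ is $\gamma^k+c\beta^k$. The vector for $W$ is $\beta^k-c'(\gamma^k+c\beta^k)$, where $c'=c\,\omega_W/(c^2\omega_W+\omega_Y)$ is the coefficient of $Y\to W$.

Both $c$ and $c'$ are common to the two populations, and $W,Y$ have the same parents in $\D$. So $\D^\sigma\subseteq\D$, and taking $c=0$ gives equality. The direct effect of $X$ on $Y$ changes from $c$ to $0$ if $X=W$, and changes by $c\,\alpha^k_{x,w}$ otherwise. Neither change vanishes identically.
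\end{proof}

The positive results that need no shared ordering also have linear versions.

\begin{theorem}\label{th:linfree}
In the linear setting, make Assumptions~\ref{as:hidden} and~\ref{as:pos} only, and let $\I=\emptyset$. All direct effects, and hence their changes between the populations, are identifiable if $\D$ is a tournament. They are generically identifiable if $\D$ has no 2-cycle, or if the population carrying each edge of each 2-cycle is known.
\end{theorem}
\begin{proof}
The first half of the proof of Lemma~\ref{le:tournament} applies to Gaussian densities, with the mixed derivative $\partial_v\partial_c\log p_C=\alpha_{v,c}/\omega_C\ne0$ in place of the mixed difference. The generic claim follows from Lemmas~\ref{le:rivals} and~\ref{le:flip}, whose proofs hold in both settings.
\end{proof}

\section{Related works and discussion}
\label{sec:rw}
The closest work is \citet{Assaad}, which supplies the framework and the criteria extended here. The distinction between a common adjustment set and identifiability over a class of graphs is studied in general by \citet{Yvernes}. Difference graphs have an extra feature, because they tie together the parameters of two models. \citet{Wang}, \citet{Chen}, \citet{Malik} and \citet{Bystrova} address the preceding step, learning the difference graph under a shared ordering.

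Using distribution shifts to orient edges is an established idea \citep{Tian,Peters}. \citet{Ghassami} exploit shifts of noise variances in linear models with invariant coefficients, which corresponds to an edgeless $\D$. They also use a genericity condition and characterize what regression invariance reveals in that case. \citet{Montagna} identify nonlinear bijective models from two auxiliary environments, again with invariant mechanisms. In the present results, mechanisms change along an arbitrary graph and the causal ordering may change too. The null-set argument of Lemma~\ref{le:rivals} is the one used by \citet{Meek} for faithfulness.

The results have limits. The difference graph is taken as correct. The nonparametric results concern finite-valued variables and risk differences. The scale matters: an odds ratio is symmetric in its two variables, so Lemma~\ref{le:inv} would fail for it. Generic identifiability is also a statement about exact distributions, and weak shifts may require large samples. Formula~\eqref{eq:formula} needs no shift and remains preferable when it applies.

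\section{Conclusion}
\label{sec:end}
Under a shared ordering, this paper characterized the identifiability of total effects and total causal changes by arbitrary methods, as well as the generic identifiability of total and linear direct effects. Without a shared ordering and with free baselines, it characterized the generic identifiability of total effects, traced every obstruction to a 2-cycle, and proved the problem coNP-complete. Identifiability of one given effect at \emph{every} model, without a shared ordering, was shown to be coNP-hard but was not characterized. The necessity of Condition~\textbf{E} for variables with fewer than four values, and the case of hidden confounding, are also left open.

\begin{thebibliography}{99}

\bibitem[Assaad(2025)]{Assaad}
C.~K. Assaad. Causal reasoning in difference graphs. \emph{Conference on Causal Learning and Reasoning}, PMLR 275:15--30, 2025. Statements are cited from arXiv:2411.01292.

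\bibitem[Bystrova and Devijver(2026)]{Bystrova}
D.~Bystrova and E.~Devijver. Constraint-based difference graph discovery in a linear setting. arXiv:2606.13947, 2026.

\bibitem[Chen et~al.(2023)]{Chen}
T.~Chen, K.~Bello, B.~Aragam, and P.~Ravikumar. iSCAN: Identifying causal mechanism shifts among nonlinear additive noise models. \emph{NeurIPS}, 2023.

\bibitem[Ghassami et~al.(2017)]{Ghassami}
A.~Ghassami, S.~Salehkaleybar, N.~Kiyavash, and K.~Zhang. Learning causal structures using regression invariance. \emph{NeurIPS}, 2017.

\bibitem[Malik et~al.(2024)]{Malik}
V.~Malik, K.~Bello, A.~Ghoshal, and J.~Honorio. Identifying causal changes between linear structural equation models. \emph{UAI}, 2024.

\bibitem[Meek(1995)]{Meek}
C.~Meek. Strong completeness and faithfulness in Bayesian networks. \emph{UAI}, 1995.

\bibitem[Montagna and Locatello(2026)]{Montagna}
F.~Montagna and F.~Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.

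\bibitem[Pearl(2009)]{Pearl}
J.~Pearl. \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press, second edition, 2009.

\bibitem[Peters et~al.(2016)]{Peters}
J.~Peters, P.~B\"uhlmann, and N.~Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. \emph{Journal of the Royal Statistical Society B}, 78:947--1012, 2016.

\bibitem[Shpitser et~al.(2010)]{Shpitser}
I.~Shpitser, T.~VanderWeele, and J.~M. Robins. On the validity of covariate adjustment for estimating causal effects. \emph{UAI}, 2010.

\bibitem[Tian and Pearl(2001)]{Tian}
J.~Tian and J.~Pearl. Causal discovery from changes. \emph{UAI}, 2001.

\bibitem[Tovey(1984)]{Tovey}
C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics}, 8:85--89, 1984.

\bibitem[van~der Zander et~al.(2019)]{Zander}
B.~van~der Zander, M.~Li\'skiewicz, and J.~Textor. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. \emph{Artificial Intelligence}, 270:1--40, 2019.

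\bibitem[Wang et~al.(2018)]{Wang}
Y.~Wang, C.~Squires, A.~Belyaeva, and C.~Uhler. Direct estimation of differences in causal graphs. \emph{NeurIPS}, 2018.

\bibitem[Yvernes et~al.(2025)]{Yvernes}
C.~Yvernes, E.~Devijver, M.~Clausel, and E.~Gaussier. Identifiability in causal abstractions: A hierarchy of criteria. Preprint, 2025.

\end{thebibliography}
\end{document}
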